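# A Short Proof of the MINRES-L Error Bound for Weighted Least Squares under a Residual Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MINRES-L method of Bobrovnikova and Vavasis solves a full-rank weighted least-squares problem, whose positive diagonal weights are grouped into $p$ layers, by way of a larger symmetric linear system. They proved that this system is consistent. Assuming that the iteration attains a residual at roundoff level, they also bounded the forward error independently of the gaps between the layers. We give a short proof of their theorem under the same assumptions. The main step is an explicit solution of the layered system, built from differences of solutions of truncated least-squares problems and verified by a telescoping sum. The proof uses no induction. It also improves the bound, whose dependence on $p$ drops from exponential to $O(p^{5/2})$.

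## 1 Introduction

Let $A\in\mathbf{R}^{m\times n}$ have rank $n$, let $D\in\mathbf{R}^{m\times m}$ be diagonal and positive definite, and let $\mathbf{b}\in\mathbf{R}^m$. The *weighted least-squares* (WLS) problem is

$$\min\|D^{1/2}(\mathbf{b}-A\mathbf{x})\|^2. \tag{1}$$

All norms are 2-norms. Throughout, $\mathbf{x}$ denotes the minimizer, which is the unique solution of

$$A^TDA\mathbf{x}=A^TD\mathbf{b}. \tag{2}$$

In interior-point methods, electrical networks and finite element analysis, the entries of $D$ can span many orders of magnitude. The solution nevertheless stays bounded, by a result of Dikin [3], Stewart [11], Todd [12], and Ben-Tal and Teboulle [1].

**Theorem 1** *If $A$ has full column rank, then the quantities*

$$\chi_A=\sup_W\|(A^TWA)^{-1}A^TW\|,\qquad \bar\chi_A=\sup_W\|A(A^TWA)^{-1}A^TW\| \tag{3}$$

*are finite, where $W$ ranges over the positive definite diagonal matrices.*

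This is the only result we import, and it serves only to make these two constants finite. Note that $\bar\chi_A\ge1$, because the second matrix in (3) is a nonzero projector.

Bobrovnikova and Vavasis [2] designed an iterative method, MINRES-L, whose accuracy is likewise insensitive to the scale of the weights. They divide the weights into $p$ layers, within each of which the weights differ by a factor of at most $\kappa$. They then run MINRES [7] on a symmetric "layered" system. Their main theorem has two parts. First, the layered system is consistent, and the first block of every solution is $\mathbf{x}$ [2, Theorem 2]. Second, if the computed solution obeys the residual model (10) below, then its first block $\hat{\mathbf{x}}$ satisfies [2, (39)]

$$\|\hat{\mathbf{x}}-\mathbf{x}\|\le C\epsilon\,p^6\kappa\|A\|^2\chi_A^3\,(\bar\chi_A+1)(4\kappa\bar\chi_A)^{p-1}\,\|\mathbf{b}\|. \tag{4}$$

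Here $\epsilon$ is the machine precision and $C$ is the constant of the model.

We prove both parts for the same system, under the same model, and for every $p\ge1$. In place of (4) we obtain the stronger bound

$$\|\hat{\mathbf{x}}-\mathbf{x}\|\le C\epsilon\,p^{3/2}\kappa\|A\|^2\chi_A^3\,\beta\,\|\mathbf{b}\|,\qquad \beta=1+(p-1)\kappa\bar\chi_A(\bar\chi_A+1). \tag{5}$$

The idea is to bring in the layers one at a time and record how the least-squares solution moves. After scaling and projection, these moves are the auxiliary unknowns of the layered system.

Section 2 states the system and the model, and Section 3 discusses earlier work. The proof occupies Sections 4–6, each of which contains one lemma. Section 7 tests the bound on a two-layer example. The example also shows that a sharper estimate stated for $p=2$ in the technical report [2] does not follow from the model.

## 2 The Layered System and the Residual Model

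The definitions in this section are those of [2]. Order the rows so that

$$D=\operatorname{diag}(\delta_1D_1,\ldots,\delta_pD_p),\qquad \delta_1\ge\cdots\ge\delta_p>0, \tag{6}$$

where each $D_i$ is diagonal with diagonal entries in $[1,\kappa]$. No separation between the $\delta_i$ is required. Split $A=[A_1;\ldots;A_p]$ and $\mathbf{b}=[\mathbf{b}_1;\ldots;\mathbf{b}_p]$ conformally, and put $M_i=A_i^TD_iA_i$.

The unknowns of the *layered system* are the $n$-vectors $\mathbf{y}$ and $\mathbf{v}_{i,j}$, $1\le j<i\le p$. Its equations are

$$M_i\mathbf{y}+\sum_{j<i}M_j\mathbf{v}_{i,j}-\sum_{j>i}\frac{\delta_j}{\delta_i}M_i\mathbf{v}_{j,i}=A_i^TD_i\mathbf{b}_i\qquad(1\le i\le p), \tag{7}$$

$$M_j\mathbf{v}_{p,i}-\frac{\delta_i}{\delta_j}M_j\mathbf{v}_{p,j}=\mathbf{0}\qquad(1\le j<i<p). \tag{8}$$

We write the system as $H_p\mathbf{w}=\mathbf{c}_p$. The first $p$ blocks of $\mathbf{w}$ are $\mathbf{y},\mathbf{v}_{p,p-1},\ldots,\mathbf{v}_{p,1}$, and the first $p$ block rows are (7) for $i=p,\ldots,1$. Each remaining unknown $\mathbf{v}_{i,j}$ is given the same position as equation $(i,j)$ of (8). With this ordering $H_p$ is symmetric.

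A block row of $H_p$ has at most $p$ nonzero blocks, each of norm at most $\kappa\|A\|^2$. The norm of $H_p$ is at most that of the symmetric matrix of its block norms, which is at most the largest row sum of that matrix. Hence

$$\|H_p\|\le p\kappa\|A\|^2. \tag{9}$$

The *residual model* [2, (11)] is the assumption that, if the system is consistent, MINRES eventually produces a vector $\hat{\mathbf{w}}$ with

$$\|H_p\hat{\mathbf{w}}-\mathbf{c}_p\|\le C\epsilon\,\|H_p\|\,\|\mathbf{w}_*\|, \tag{10}$$

where $\mathbf{w}_*$ is the solution of minimum norm. As in [2], this is a hypothesis. We use no other property of the iteration.

## 3 Previous Work

Vavasis [13] introduced the requirement that the forward error be bounded independently of $D$. Direct methods meeting it appear in [13] and in Hough and Vavasis [5]. For MINRES-L, the only earlier analysis we know is that of Bobrovnikova and Vavasis. Our numbered references to [2], and our comments on it, concern the 1997 technical report. We have not compared it with the journal version.

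The proof in [2] establishes consistency by two inductions, one for (7) and one to reconcile (7) with (8) (Lemmas 3 and 4 there). Two more inductions, in §7 there, bound the vectors so constructed. Each vector is estimated in terms of earlier ones, which produces the exponential factor in (4). Here the single formula (14) replaces all four inductions.

We retain several ideas from [2]:

- the plan of bounding an exact solution and then converting a residual into an error;
- the perturbation of semidefinite weights by a multiple of the identity;
- the two observations about residuals that open the proof of Lemma 3.

Our Lemma 1 is a variant of Lemma 1 of [2] and is proved here in full. Its first step is related to the known formula for $\chi_A$ in terms of submatrices; see Forsgren [4] or [8, Proposition 2]. Also, a remark after Lemma 4 of [2] considers taking $\mathbf{v}_{p,j}$ proportional to $\delta_j$, and sets this choice aside because it does not give the required bounds. Formula (14) uses the same scaling, with a projection that supplies the bounds.

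The identity describing how a least-squares solution changes when rows are added is classical; see Plackett [9]. Vavasis and Ye [14], Wei [15], and Kitahara and Tsuchiya [6] study the behavior of (1) as the gaps between layers grow. We do not need their results.

## 4 Truncated Problems

For $1\le k\le p$, let $W_k$ be obtained from $D$ by setting the weights of layers $k+1,\ldots,p$ to zero, and let

$$N_k=A^TW_kA=\delta_1M_1+\cdots+\delta_kM_k.$$

Let $P_k$ be the orthogonal projector onto the row space of $[A_1;\ldots;A_k]$. Then $P_k$ and $N_k$ have the same null space, and $M_jP_k=M_j$ for $j\le k$.

Although $N_k$ may be singular, the truncated problem has a bounded solution operator. By (3), the matrices $(A^T(W_k+tI)A)^{-1}A^T(W_k+tI)$ are bounded for $t>0$. Let $G_k$ be any limit point of them as $t\to0^+$. Passing to the limit gives

$$N_kG_k=A^TW_k,\qquad\|G_k\|\le\chi_A,\qquad\|AG_k\|\le\bar\chi_A. \tag{11}$$

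Thus $\mathbf{x}_k=G_k\mathbf{b}$ solves the normal equations for the first $k$ layers, and $\mathbf{x}_p=\mathbf{x}$. Set $N_0=0$ and $\mathbf{x}_0=\mathbf{0}$. Subtracting consecutive normal equations, we get

$$N_i\mathbf{x}_i-N_{i-1}\mathbf{x}_{i-1}=\delta_iA_i^TD_i\mathbf{b}_i\qquad(1\le i\le p). \tag{12}$$

The following inequality will control both the auxiliary unknowns and the forward error.

**Lemma 1** *For $1\le j\le k\le p$ and every $\mathbf{z}\in\mathbf{R}^n$,*

$$\delta_j\|P_j\mathbf{z}\|\le\chi_A\|G_k^TN_k\mathbf{z}\|. \tag{13}$$

PROOF. Let $\mathbf{f}=[A_1\mathbf{z};\ldots;A_j\mathbf{z};\mathbf{0}]\in\mathbf{R}^m$. By (11), $N_jG_j\mathbf{f}=A^TW_j\mathbf{f}=N_j\mathbf{z}$. Hence $P_j\mathbf{z}=P_jG_j\mathbf{f}$, and so $\|P_j\mathbf{z}\|\le\chi_A\|\mathbf{f}\|$. The weights of $W_k$ in the first $j$ layers are at least $\delta_j$, so $\delta_j\|\mathbf{f}\|\le\|W_kA\mathbf{z}\|$. Finally, $W_kA=G_k^TN_k$ by transposing the identity in (11). ∎

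## 5 An Explicit Solution for $p$ Layers

The two-layer case suggests the formula. For $p=2$ and $\mathbf{y}=\mathbf{x}$, equation (7) with $i=1$ says that $M_1(\mathbf{x}_2-\mathbf{x}_1)=(\delta_2/\delta_1)M_1\mathbf{v}_{2,1}$. Its shortest solution is $\mathbf{v}_{2,1}=(\delta_1/\delta_2)P_1(\mathbf{x}_2-\mathbf{x}_1)$. The same expression works for any number of layers.

**Lemma 2** *Let $\mathbf{d}_i=\mathbf{x}_i-\mathbf{x}_{i-1}$. The vectors*

$$\mathbf{y}=\mathbf{x},\qquad\mathbf{v}_{i,j}=\frac{\delta_j}{\delta_i}P_j\mathbf{d}_i\qquad(1\le j<i\le p) \tag{14}$$

*satisfy* (7) *and* (8)*, and*

$$\|\mathbf{v}_{i,j}\|\le\kappa\chi_A\bar\chi_A(\bar\chi_A+1)\|\mathbf{b}\|. \tag{15}$$

PROOF. Since $M_jP_k=M_j$ for $j\le k$, all projectors disappear when (14) is substituted into the system. The two terms of (8) both become $(\delta_i/\delta_p)M_j\mathbf{d}_p$, so (8) holds. The left-hand side of (7), multiplied by $\delta_i$, becomes

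$$\delta_iM_i\Big(\mathbf{x}-\sum_{j>i}\mathbf{d}_j\Big)+N_{i-1}\mathbf{d}_i
=\delta_iM_i\mathbf{x}_i+N_{i-1}(\mathbf{x}_i-\mathbf{x}_{i-1})
=N_i\mathbf{x}_i-N_{i-1}\mathbf{x}_{i-1}.$$

Thus (7) is exactly (12).

For the bound, rewrite (12) as $N_i\mathbf{d}_i=\delta_iA_i^TD_i(\mathbf{b}_i-A_i\mathbf{x}_{i-1})$. Lemma 1 with $k=i$ and $\mathbf{z}=\mathbf{d}_i/\delta_i$ gives

$$\|\mathbf{v}_{i,j}\|\le\chi_A\,\big\|(A_iG_i)^TD_i(\mathbf{b}_i-A_iG_{i-1}\mathbf{b})\big\|.$$

By (11) and (6), the three factors inside the norm have norms at most $\bar\chi_A$, $\kappa$ and $(1+\bar\chi_A)\|\mathbf{b}\|$. ∎

## 6 Error Analysis for $p$ Layers

It remains to pass from the residual to the error.

**Lemma 3** *Every vector $\hat{\mathbf{w}}$, with first block $\hat{\mathbf{x}}$, satisfies*

$$\|\hat{\mathbf{x}}-\mathbf{x}\|\le\sqrt p\,\chi_A^2\,\|H_p\hat{\mathbf{w}}-\mathbf{c}_p\|. \tag{16}$$

PROOF. Let $\mathbf{e}=\hat{\mathbf{x}}-\mathbf{x}$, and let $\mathbf{r}_i$ be the left-hand side of (7) at $\hat{\mathbf{w}}$ minus the right-hand side. Each term of $\mathbf{r}_i$ lies in the range of some $A_j^T$ with $j\le i$, so $\mathbf{r}_i=P_i\mathbf{r}_i$. In $\sum_i\delta_i\mathbf{r}_i$, the block $\hat{\mathbf{v}}_{i,j}$ occurs twice, with coefficients $\delta_iM_j$ and $-\delta_iM_j$. Therefore

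$$\sum_i\delta_i\mathbf{r}_i=N_p\hat{\mathbf{x}}-A^TD\mathbf{b}=N_p\mathbf{e}.$$

Put $\mathbf{z}=N_p^{-1}\mathbf{e}$. Lemma 1 with $k=p$ gives $\delta_i\|P_i\mathbf{z}\|\le\chi_A\|G_p^T\mathbf{e}\|\le\chi_A^2\|\mathbf{e}\|$. Hence

$$\|\mathbf{e}\|^2=\mathbf{z}^TN_p\mathbf{e}=\sum_i(\delta_iP_i\mathbf{z})^T\mathbf{r}_i\le\chi_A^2\|\mathbf{e}\|\sum_i\|\mathbf{r}_i\|.$$

The last sum is at most $\sqrt p\,\|H_p\hat{\mathbf{w}}-\mathbf{c}_p\|$ by the Cauchy–Schwarz inequality. ∎

The main theorem now follows.

**Theorem 2** *Let $A$ have rank $n$, and let $D$ have the form* (6) *with $p\ge1$. Then $H_p\mathbf{w}=\mathbf{c}_p$ is consistent, and the first block of every solution is the WLS solution $\mathbf{x}$. If $\hat{\mathbf{w}}$ satisfies* (10)*, then its first block $\hat{\mathbf{x}}$ satisfies* (5)*, and hence* (4)*.*

PROOF. Lemma 2 gives consistency, and Lemma 3 with zero residual identifies the first block. The solution (14) consists of $\mathbf{x}$, whose norm is at most $\chi_A\|\mathbf{b}\|$, and $p(p-1)/2\le(p-1)^2$ blocks obeying (15). Therefore $\|\mathbf{w}_*\|\le\chi_A\beta\|\mathbf{b}\|$. Combining this with (16), (10) and (9), we obtain

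$$\|\hat{\mathbf{x}}-\mathbf{x}\|\le\sqrt p\,\chi_A^2\cdot C\epsilon\cdot p\kappa\|A\|^2\cdot\chi_A\beta\|\mathbf{b}\|,$$

which is (5). Since $\kappa\bar\chi_A\ge1$, we have $\beta\le p(\bar\chi_A+1)(\kappa\bar\chi_A)^{p-1}$ for all $p\ge1$. Thus (5) implies (4). ∎

## 7 An Example with Two Layers

This section is not needed for the proof. In addition to (4), the report states a separate estimate for $p=2$ [2, (25)]:

$$\|\hat{\mathbf{x}}-\mathbf{x}\|\le4C\epsilon\,\kappa\|A\|^2\chi_A^3(\bar\chi_A+2)\|\mathbf{b}\|. \tag{17}$$

This is smaller than both (4) and (5) by a factor of order $\kappa\bar\chi_A$. We show that the model (10) does not imply it.

Let $0<a\le1$ and $\kappa\ge1$. Take $A=[a;1;0]$ and $\mathbf{b}=[1;0;0]$, with the first row forming the first layer. Let $D_1=1$, $D_2=\operatorname{diag}(\kappa,1)$, $\delta_1=1$ and $\delta_2=a^2/\kappa$. The operators $(A^TWA)^{-1}A^TW$ fill the open segment between $(1/a,0,0)$ and $(0,1,0)$, so $\chi_A=1/a$. Also $\|A\|^2\le2$ and $\bar\chi_A\le\sqrt2/a$. The layered system and its unique solution are

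$$\begin{pmatrix}\kappa&a^2\\a^2&-a^4/\kappa\end{pmatrix}\mathbf{w}=\begin{pmatrix}0\\a\end{pmatrix},\qquad
\mathbf{w}_*=\begin{pmatrix}1/(2a)\\-\kappa/(2a^3)\end{pmatrix}.$$

Let $\hat{\mathbf{w}}=(1+t)\mathbf{w}_*$ with $t=C\epsilon\kappa^2/(2a^4)$. Its residual has norm $ta$. Since $\|H_2\|\ge\kappa$ and $\|\mathbf{w}_*\|\ge\kappa/(2a^3)$, it satisfies (10). Its forward error is

$$\|\hat{\mathbf{x}}-\mathbf{x}\|=\frac{t}{2a}=\frac{C\epsilon\kappa^2}{4a^5}.$$

The right-hand side of (5) is at most $25C\epsilon\kappa^2/a^5$. So on this family, (5) is attained within a factor of 100 for all $a$ and $\kappa$. The right-hand side of (17) is at most $28C\epsilon\kappa/a^4$, so (17) fails for $\hat{\mathbf{w}}$ when $\kappa/a>112$. These statements concern vectors allowed by the model; we do not claim that MINRES returns this particular one.

The discrepancy arises in §5 of the report, where the auxiliary vector is bounded using the equation $M_1\mathbf{v}=A_1^TD_1(\mathbf{b}_1-A_1\mathbf{x})$. The layered system instead gives $M_1\mathbf{v}=A_2^TD_2(\mathbf{b}_2-A_2\mathbf{x})$. The general bound (4) is unaffected, as Theorem 2 confirms.

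## 8 Conclusions

The auxiliary unknowns of MINRES-L can be taken to be scaled projections of the increments between truncated WLS solutions. Together with one inequality, this proves that the layered system is consistent. Under the residual model it also gives a forward error bound that is independent of $\delta_1,\ldots,\delta_p$ and polynomial in $p$. We leave two questions.

1. What is the best dependence on $p$ under the model? The example of Section 7 has only two layers and says nothing about this.

2. Which implementations of MINRES provably attain (10) on the layered system? Sleijpen, van der Vorst and Modersitzki [10] show that Krylov solvers for symmetric indefinite systems differ in their sensitivity to rounding. Lemma 3 does not depend on the model, so any residual bound for any solver yields a forward error bound.
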